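# A Short Proof of the Regret Bound for Bandit Learning with Implicit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi, Wu, Wang, Tang and Sun bounded the Bayesian regret of Thompson sampling with click feedback in terms of the eluder dimension $D$ and the $\alpha$-covering number $N$ of the reward class. Their argument, like that of Russo and Van Roy on which it rests, builds confidence sets around an auxiliary estimator. We give a short, self-contained proof that uses neither an estimator nor confidence sets. The Cauchy–Schwarz inequality, applied to the posterior weights, shows that a posterior sample stays close to the truth on the arms already played. A pigeonhole argument and one integral then bound the regret over $T$ rounds by $\max\{1,4\sqrt{DT(\log N+4\alpha T+3)}\}$. This implies the original theorem with its stated constants. It also removes the confidence parameter and the requirement that click probabilities stay away from 0 and 1.

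## 1 Introduction

A recommender that learns from clicks cannot tell whether a skipped item was disliked or never seen. Qi et al. [12] address this with E-C Bandit, which models the click probability as the product of an examination probability and a relevance probability. Their main theorem is more general than this model. It bounds the Bayesian regret of Thompson sampling for any class of click probabilities bounded away from 0 and 1.

The known route to this theorem, however, is indirect. One introduces a loss-minimizing estimator, proves a time-uniform concentration inequality for its loss, and extends it to the whole class by a union bound and a discretization lemma. The resulting confidence sets split the regret into a failure term and a sum of widths. Only then does the eluder dimension enter. Thompson sampling itself computes neither the estimator nor the sets.

In this work, we compare the posterior sample with the truth directly. Given the history, the two are independent draws from one distribution. If $w$ denotes the posterior weights on the cells of a cover, they fall in cells $i$ and $j$ with probability $w(i)w(j)\le\sqrt{w(i)w(j)}$. By Cauchy–Schwarz, this square root shrinks in expectation whenever the two cells predict different click probabilities. That observation replaces all the steps listed above. The remaining step is the eluder counting argument, which we prove in one paragraph.

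## 2 Related Works

The closest work is that of Russo and Van Roy [13], who introduced the eluder dimension and analyzed Thompson sampling through least-squares confidence sets. Their argument applies to clicks, and it is the simplest earlier route we know to a bound of this form. Qi et al. [12] construct log-loss confidence sets and refer to [13] for the rest of the proof. Recent analyses of related problems also use confidence sets [4, 11]. We keep two ideas from this line of work: the posterior sampling identity [10, 13] and the pigeonhole argument of [13]. Applying the latter to a sequence of functions instead of widths appears in [6], and integrating the count over scales appears in [1, 8].

Another line of work avoids confidence sets through information ratios or decoupling coefficients [3, 9, 14, 16]. In particular, Dong and Van Roy [3] condition on the cell of a partition, as we do, and Neu et al. [9] give a short analysis for binary feedback in terms of the number of arms. That number can be far larger than the eluder dimension. The conversions we know from eluder dimension to decoupling coefficients lose a logarithmic factor (see, e.g., [2]), so they do not recover the theorem of [12].

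Square roots of posterior weights are a classical tool. They underlie the Bhattacharyya bound in hypothesis testing [7] and Walker's martingale approach to Bayesian consistency [15], which also uses predictive distributions restricted to a cell. Hutter and Muchnik [5, Lemma 4], building on work of Vovk, prove a related exponential moment bound for sequence prediction. Our Proposition 1 adapts these ideas to a pair of posterior draws. Our contribution is to use it in place of the confidence-set analysis. No result from these papers is assumed below.

## 3 Problem Setup

Let $\mathcal A$ be a finite set of arms and $\mathcal F$ a class of functions from $\mathcal A$ to $[0,1]$. The true reward function $f^*\in\mathcal F$ is drawn from an arbitrary prior. In round $t$, the learner sees a nonempty set $\mathcal A_t\subseteq\mathcal A$, selects $a_t\in\mathcal A_t$, and observes a click $C_t\in\{0,1\}$. The sets $\mathcal A_t$ may be random and may depend on the past. Writing

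$$\mathcal H_t=(\mathcal A_1,a_1,C_1,\dots,\mathcal A_{t-1},a_{t-1},C_{t-1},\mathcal A_t)$$

for the history, the click model is

$$\mathbb P(C_t=1\mid\mathcal H_t,a_t,f^*)=f^*(a_t).\tag{1}$$

A policy $\pi$ is evaluated by

$$\mathrm{BayesRegret}(T,\pi)=\sum_{t=1}^T\mathbb E\Big[\max_{a\in\mathcal A_t}f^*(a)-f^*(a_t)\Big].$$

Two quantities measure the complexity of $\mathcal F$. For $\alpha>0$, the covering number $N=N(\mathcal F,\alpha,\|\cdot\|_\infty)$ is the least number of sup-norm balls of radius $\alpha$ that cover $\mathcal F$. Following [13], an arm $a$ is *$u$-independent* of arms $b_1,\dots,b_n$ if some $f,f'\in\mathcal F$ satisfy

$$\sum_{k=1}^n\big(f(b_k)-f'(b_k)\big)^2\le u^2\qquad\text{and}\qquad f(a)-f'(a)>u.$$

The eluder dimension $D=\dim_E^{\mathcal A}(\mathcal F,T^{-1})$ is the greatest length of a sequence of arms in which, for some common $u\ge1/T$, each arm is $u$-independent of its predecessors.

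We take $\mathcal A$ finite to match [12]. The proof of Theorem 1 is unchanged for infinite $\mathcal A$, provided that $N$ and $D$ are finite, maxima are attained, and the usual measurability conditions hold.

## 4 Algorithm

In round $t$, Thompson sampling $\pi^{TS}$ uses fresh randomness to do the following.

1. Draw $f_t$ from the posterior distribution of $f^*$ given $\mathcal H_t$.
2. Play an arm $a_t\in\arg\max_{a\in\mathcal A_t}f_t(a)$.

Thus, given $\mathcal H_t$, the pair $(f_t,a_t)$ is independent of $f^*$, and $f_t$ has the same law as $f^*$.

This is the policy covered by Theorem 1 of [12]. As the introduction and conclusion of that paper explain, the theorem concerns the true posterior and does not account for the variational approximation used in the implementation. Our result has the same scope.

## 5 Regret Analysis

Define the error of the sample and its aggregate discrepancy on past arms by

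$$g_t=f_t-f^*,\qquad B_t=\sum_{k<t}g_t(a_k)^2.$$

Since $f_t$ and $f^*$ have the same law given $\mathcal H_t$, we have $\mathbb E[\max_{a\in\mathcal A_t}f^*(a)]=\mathbb E[f_t(a_t)]$. Hence

$$\mathrm{BayesRegret}(T,\pi^{TS})=\sum_{t=1}^T\mathbb E\big[g_t(a_t)\big].\tag{2}$$

We first control $B_t$ in Proposition 1, and then bound the sum (2) in Theorem 1. The theorem of [12] and its application to E-C Bandit follow as corollaries. Complete proofs are in the appendices.

**Proposition 1.** For every $t\ge1$ and $\alpha>0$,

$$\mathbb E\big[e^{B_t/2}\big]\le Ne^{4\alpha t}.\tag{3}$$

**Remark 1.** The proof, in Appendix B, shows that one function of the posterior weights has nonincreasing expectation. It needs no maximal inequality, Hoeffding's lemma or Pinsker's inequality. It also never takes the logarithm of a likelihood, which is why click probabilities near 0 or 1 cause no difficulty.

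**Theorem 1.** For every $T\ge1$ and $\alpha>0$,

$$\mathrm{BayesRegret}(T,\pi^{TS})\le\max\Big\{1,\;4\sqrt{DT\,(\log N+4\alpha T+3)}\Big\}.\tag{4}$$

**Remark 2.** The proof is in Appendix C. It never requires all the $B_t$ to be small at once, so no $\log T$ term appears. For a finite class with $D\ge1$, letting $\alpha\to0$ gives $4\sqrt{DT(\log|\mathcal F|+3)}$, whereas the bounds of [12, 13] have order $\sqrt{DT\log(|\mathcal F|T)}$.

Comparing constants gives the original statement.

**Corollary 1** (Theorem 1 of [12]). Suppose that $0<m_f\le f\le M_f<1$ for all $f\in\mathcal F$, and let $C=\sup_{f\in\mathcal F}\sup_a f(a)$. Put

$$\lambda_0=\Big(\frac1{m_f}+\frac1{1-M_f}\Big)^{-2},\qquad \eta_T=\Big(4M_f+\frac1{\min\{m_f,1-M_f\}}\Big)T,$$

and $\beta_T^*=\frac2{\lambda_0}\log(N/\delta)+2\alpha\eta_T$. For all $T\ge1$, $\alpha>0$ and $0<\delta<\frac1{2T}$,

$$\mathrm{BayesRegret}(T,\pi^{TS})\le1+(D+1)C+4\sqrt{D\beta_T^*T}.\tag{5}$$

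We finally specialize to E-C Bandit. Each arm has a context $\mathbf x^a=(\mathbf x_C^a,\mathbf x_E^a)\in\mathbb R^d$, and the reward functions are

$$f_{\boldsymbol\theta}(a)=\rho(\boldsymbol\theta_C^{\mathsf T}\mathbf x_C^a)\,\rho(\boldsymbol\theta_E^{\mathsf T}\mathbf x_E^a),\qquad\rho(z)=\frac1{1+e^{-z}}.$$

**Corollary 2.** Assume, as in [12], that $\|\boldsymbol\theta^*\|_2\le s$ almost surely and $\|\mathbf x^a\|_2\le x$ for every arm, where $s,x>0$. Then

$$\mathrm{BayesRegret}(T,\pi^{TS})\le4\sqrt{|\mathcal A|\,T\,\big(d\log(1+sxT/2)+7\big)}.\tag{6}$$

**Remark 3.** The proof is in Appendix D. This recovers the rate in Eq (10) of [12]. For this special case, the methods of [9] also give a bound of the same order.

## 6 Conclusion

We proved the regret theorem of Qi et al. from an exponential moment bound for the posterior sample and a counting argument. Dropping the estimator and its confidence sets shortens the proof and sharpens the bound. The argument relies on the sample and the truth having the same conditional law, so it leaves open the regret of Thompson sampling under a variational posterior.

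## Appendix A Preliminaries

We need one standard inequality for Bernoulli distributions.

**Lemma 1.** For $p,q\in[0,1]$, we have $\sqrt{pq}+\sqrt{(1-p)(1-q)}\le e^{-(p-q)^2/2}$.

*Proof.* Write $p=\sin^2\varphi$ and $q=\sin^2\psi$ with $\varphi,\psi\in[0,\pi/2]$. The left side equals $\cos(\varphi-\psi)$, and $p-q=\sin(\varphi+\psi)\sin(\varphi-\psi)$. Hence $\cos^2(\varphi-\psi)\le1-(p-q)^2\le e^{-(p-q)^2}$. $\square$

## Appendix B Proof of the discrepancy bound: Proposition 1

*Proof.* Use a minimal cover to partition $\mathcal F$ into $N$ nonempty cells of sup-norm diameter at most $2\alpha$. Let $J$ be the index of the cell containing $f^*$, and let $\mathcal G_t=(\mathcal H_t,a_t)$. Define the weight and the prediction of cell $i$ by

$$w_t(i)=\mathbb P(J=i\mid\mathcal H_t)=\mathbb P(J=i\mid\mathcal G_t),\qquad q_t(i)=\mathbb E\big[f^*(a_t)\mid\mathcal G_t,J=i\big].$$

The two expressions for $w_t(i)$ agree because $a_t$ and $f^*$ are independent given $\mathcal H_t$. If $w_t(i)=0$, let $q_t(i)$ be the value at $a_t$ of a fixed member of the cell. In either case $q_t(i)$ is an average of values from cell $i$, so

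$$|f(a_t)-q_t(i)|\le2\alpha\quad\text{for every $f$ in cell $i$.}\tag{7}$$

Consider the $\mathcal H_t$-measurable quantities

$$S_t(i,j)=\sum_{k<t}\big(q_k(i)-q_k(j)\big)^2,\qquad\Phi_t=\sum_{i,j}\sqrt{w_t(i)w_t(j)}\;e^{S_t(i,j)/2}.$$

We claim that $\mathbb E[\Phi_t]\le N$. The history $\mathcal H_{t+1}$ contains $\mathcal G_t$ and $C_t$. So for $c\in\{0,1\}$, the Cauchy–Schwarz inequality and the tower property give

$$\mathbb E\Big[\mathbf 1\{C_t=c\}\sqrt{w_{t+1}(i)w_{t+1}(j)}\;\Big|\;\mathcal G_t\Big]\le\sqrt{\mathbb P(C_t=c,J=i\mid\mathcal G_t)\;\mathbb P(C_t=c,J=j\mid\mathcal G_t)}.$$

By (1), $\mathbb P(C_t=c,J=i\mid\mathcal G_t)$ equals $w_t(i)q_t(i)$ for $c=1$ and $w_t(i)(1-q_t(i))$ for $c=0$. Summing over $c$ and applying Lemma 1,

$$\mathbb E\Big[\sqrt{w_{t+1}(i)w_{t+1}(j)}\;\Big|\;\mathcal G_t\Big]\le\sqrt{w_t(i)w_t(j)}\;e^{-(q_t(i)-q_t(j))^2/2}.$$

Multiply by the $\mathcal G_t$-measurable factor $e^{S_{t+1}(i,j)/2}$ and sum over $i,j$ to obtain $\mathbb E[\Phi_{t+1}\mid\mathcal G_t]\le\Phi_t$. The claim follows, since $\Phi_1=\big(\sum_i\sqrt{w_1(i)}\big)^2\le N$.

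Now let $J'$ be the index of the cell containing $f_t$. Given $\mathcal H_t$, the indices $J'$ and $J$ are independent with law $w_t$. Therefore

$$\mathbb E\big[e^{S_t(J',J)/2}\big]=\mathbb E\Big[\sum_{i,j}w_t(i)w_t(j)\,e^{S_t(i,j)/2}\Big]\le\mathbb E[\Phi_t]\le N.$$

For each $k<t$, the numbers $g_t(a_k)$ and $q_k(J')-q_k(J)$ lie in $[-1,1]$ and differ by at most $4\alpha$, by (7). Their squares thus differ by at most $8\alpha$. Hence $B_t\le S_t(J',J)+8\alpha t$, which gives (3). $\square$

## Appendix C Proof of the regret bound: Theorem 1

### C.1 Counting large errors

The following is the pigeonhole argument of [13], applied directly to the errors $g_t$.

**Lemma 2.** Let $u\ge1/T$ and let $K$ be a positive integer. On every trajectory, at most $KD$ rounds satisfy both $g_t(a_t)>u$ and $B_t\le Ku^2$.

*Proof.* Distribute these rounds, in increasing order, among $K$ initially empty lists. Append round $t$ to a list $I$ that minimizes $\sum_{k\in I}g_t(a_k)^2$. The lists are disjoint sets of earlier rounds, so this minimum is at most $B_t/K\le u^2$. Since $g_t(a_t)>u$, the pair $(f_t,f^*)$ shows that $a_t$ is $u$-independent of the arms already in that list. By the definition of $D$, no list receives more than $D$ rounds. $\square$

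### C.2 Proof of Theorem 1

*Proof.* If $D=0$, no arm is $(1/T)$-independent of the empty sequence. Then $g_t(a_t)\le1/T$ for all $t$, and the regret is at most 1 by (2).

Suppose $D\ge1$, and put

$$L=\log N+4\alpha T,\qquad v=\sqrt{D(L+3)/T}\ \ge\ 1/T,\qquad n(u)=\sum_{t=1}^T\mathbb P\big(g_t(a_t)>u\big).$$

For $v<u\le1$ and any positive integer $K$, Lemma 2 and Markov's inequality applied to (3) give

$$n(u)\le KD+\sum_{t=1}^T\mathbb P(B_t>Ku^2)\le KD+Te^{L-Ku^2/2}.$$

Choose $K=\lceil(2L+4\log(u/v))/u^2\rceil$. As $1\le u^{-2}$, this yields

$$n(u)\le\frac{D\big(2L+1+4\log(u/v)\big)+Tv^2}{u^2}.$$

For $u\le v$ we use $n(u)\le T$. Both $u^{-2}$ and $u^{-2}\log(u/v)$ have integral $1/v$ over $(v,\infty)$. Hence, by (2) and $g_t\le1$,

$$\mathrm{BayesRegret}(T,\pi^{TS})\le\int_0^1n(u)\,du\le2Tv+\frac{D(2L+5)}v\le4\sqrt{DT(L+3)}.\qquad\square$$

### C.3 Proof of Corollary 1

*Proof.* Since $m_f\le M_f$,

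$$\frac1{m_f}+\frac1{1-M_f}\ge\frac1{M_f(1-M_f)}\ge4,\qquad\frac{\eta_T}T\ge4M_f+\frac1{M_f}\ge4.$$

Together with $\delta<1/2$, this gives

$$\beta_T^*\ge32\log(2N)+8\alpha T\ge\log N+4\alpha T+3.$$

So (4) implies (5). $\square$

The appendix of [12] uses a value of $\lambda_0$ three times as large as the one in its main text. That version of the theorem follows as well, because $\frac{32}3\log(2N)\ge\log N+3$.

## Appendix D Covering number for E-C Bandit: Corollary 2

*Proof.* Take $\mathcal F=\{f_{\boldsymbol\theta}:\|\boldsymbol\theta\|_2\le s\}$. An arm is never $u$-independent of a sequence that contains it, so $D\le|\mathcal A|$.

Since $0\le\rho\le1$ and $0\le\rho'\le1/4$, we have $\|\nabla_{\boldsymbol\theta}f_{\boldsymbol\theta}(a)\|_2\le x/4$. An $r$-net of the parameter ball therefore gives an $(xr/4)$-cover of $\mathcal F$. A maximal $r$-separated subset of the ball is such a net. It has at most $(1+2s/r)^d$ points, because the open balls of radius $r/2$ around them are disjoint and lie in a ball of radius $s+r/2$.

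With $r=4/(xT)$ and $\alpha=1/T$, we get $\log N\le d\log(1+sxT/2)$. Substituting into (4) proves (6). $\square$
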